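# SGD without Consistency: Message Loss, the Lovász Number, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-parallel training, each of $p$ nodes keeps a replica of the model and broadcasts its stochastic gradients. A gradient that is lost on its way to one node leaves a lasting difference between the replicas. The elastic consistency framework of Nadiradze et al. tolerates a bounded number of such omissions. We determine what happens when the losses never stop, so that the replicas drift apart and no consistency bound holds.

For smooth convex objectives and an independent loss rate $q$, ignoring the missing gradients removes the entire asymptotic speedup, however small $q$ is. Replacing them by the node's own gradient gives speedup $\Theta(\min\{p,1/q\})$, and a damped replacement gives $\Theta(\min\{p,\sqrt{p/q}\})$. We prove that the last bound is optimal, up to logarithmic factors, among all protocols whose iterates lie in the span of the gradients received. If instead the links of a fixed graph $H$ are dead, suitable weights give the guarantee of synchronous SGD on $\vartheta(H)$ nodes, where $\vartheta$ is the Lovász number. This is optimal up to logarithmic factors for almost every graph.

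## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f:\mathbb R^d\to\mathbb R$ using unbiased gradient estimates $\tilde G$ of variance $\sigma^2$. In its usual parallel form, node $i$ holds a replica $v_t^i$ of the parameter, broadcasts one gradient per round, and applies the average:

$$
v_{t+1}^i=v_t^i-\frac{\alpha}{p}\sum_{j=1}^p\tilde G(v_t^j).\tag{1}
$$

If $f$ is smooth and convex with a minimizer at distance $R$, the error after $T$ rounds has leading term $\sigma R/\sqrt{pT}$ [6]. This is a *speedup* of $p$ over one node.

Iteration (1) never transmits a parameter. The replicas agree only because they add up the same numbers, so their agreement depends on reliable delivery. Reliability costs waiting time, and some training systems give it up [19]. Existing theory treats lost messages in two ways.

- **Bounding the losses.** Nadiradze, Markov, Chatterjee, Kungurtsev and Alistarh [14] prove convergence under *elastic consistency*: $\mathbb E\|v_t^i-x_t\|^2\le\alpha^2B^2$ for a common sequence $x_t$ and a constant $B$. They bound $B$ in terms of the number of undelivered messages. They also show that $B$ improves if a node substitutes its own gradient for each missing one.
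- **Changing the messages.** Nodes can exchange parameters or running sums, so that a later message repairs an earlier loss [10, 17, 21].

Neither approach covers (1) on a network that loses, say, one percent of its messages throughout the run. The constant $B$ is then unbounded in time. Does SGD still converge, and how much of the speedup can be kept?

**Contribution.** We answer both questions for smooth convex objectives.

1. We give a convergence condition, *reversibility*, that does not require the replicas to be close. It assigns an effective batch size $s$ to an update rule. The rule's worst-case error is $\Theta(\sigma R/\sqrt{sT})$, with universal constants (Theorems 2 and 3).
2. Under independent omissions of rate $q$, ignoring the missing gradients gives $s=\Theta(1)$. The substitution rule of [14] gives $s=\Theta(\min\{p,1/q\})$, which stops growing with $p$. Damping the substitution gives $s=\Theta(\min\{p,\sqrt{p/q}\})$ (Theorem 4).
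3. If the links of a graph $H$ are dead, the largest effective batch size is exactly the Lovász number $\vartheta(H)$ (Theorem 6). For a typical graph this is of order $\sqrt p$, although only $O(\log p)$ nodes can all hear one another.
4. Our main result is that the square root cannot be beaten by any protocol that forms its iterates as linear combinations of received gradients (Theorem 8). This holds up to logarithmic factors, even if the protocol knows $f$ and all past losses and may combine all replicas at the end.

## 2 Gradient-Only Replication

**Distributed Model.** There are $p\ge2$ nodes and rounds $t=0,\dots,T-1$. All replicas start at $0$. In round $t$, node $i$ computes $g_t^i=\tilde G(v_t^i)$ and broadcasts it once. A node always receives its own gradient, and a lost message is never recovered. We consider two kinds of failure.

- **Independent omissions.** Each message between two distinct nodes is lost with probability $q\in(0,1/2]$, independently of the other messages and of the past.
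- **Dead links.** For a fixed undirected graph $H$, all messages along its edges are lost and all other messages arrive.

**Properties of Stochastic Gradients.** As in [14], all nodes optimize the same function. Given the past, the gradients of a round are independent of each other and of that round's losses. They satisfy

$$
\mathbb E\,\tilde G(x)=\nabla f(x),\qquad \mathbb E\|\tilde G(x)-\nabla f(x)\|^2\le\sigma^2 .
$$

**Properties of the Objective Function.** The gradient of $f$ is $L$-Lipschitz. Except in Theorem 5, $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=\inf f$ and take $L,R,\sigma>0$.

### 2.1 Reversibility Definition

A *mixing rule* is a random matrix $W$ with finite second moments whose entry $W_{ij}$ is zero whenever node $i$ misses the message of node $j$. It defines the iteration

$$
v_{t+1}^i=v_t^i-\alpha\sum_j (W_t)_{ij}\,g_t^j,\tag{2}
$$

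where the $W_t$ are independent copies of $W$, independent of the gradient noise. A rule may leave some nodes idle, in which case $W$ is indexed by the others. Below, $\mathbf 1$ is the all-ones vector and $Y^+$ is the pseudoinverse of $Y$.

**Definition 1 (Reversibility).** Let $\pi$ be a positive probability vector and $\Pi=\operatorname{diag}(\pi)$. A rule is *reversible* with weights $\pi$ if

$$
\mathbb E\,W=Y\Pi
$$

for a symmetric positive semidefinite matrix $Y$ whose range contains $\mathbf 1$ and, almost surely, the columns of $W$. For such a rule, define

$$
\gamma=\mathbf 1^\top Y^+\mathbf 1,\qquad Q=\mathbb E[W^\top Y^+W],\qquad
s=\frac1{\gamma\operatorname{tr}Q},\qquad
\Lambda=\gamma\,\lambda_{\max}(\Pi^{-1/2}Q\Pi^{-1/2}).
$$

We call $s$ the *effective batch size*.

Lossless averaging has $s=p$, and independent runs ($W=I$) have $s=1$. We measure the error of the replicas themselves:

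$$
\operatorname{Err}_T=\frac1T\sum_{t<T}\sum_i\pi_i\,\mathbb E[f(v_t^i)-f^*].
$$

By convexity, this also bounds the expected error of the corresponding average of the iterates.

## 3 Reversibility and SGD Convergence

All proofs are in the Appendix.

### 3.1 Reversibility is Sufficient for SGD Convergence

**Theorem 2.** *For a reversible rule with learning rate $\alpha=\gamma\min\{1/(\Lambda L),\,R\sqrt s/(\sigma\sqrt T)\}$,*

$$
\operatorname{Err}_T\le\frac{\sigma R}{\sqrt{sT}}+\frac{\Lambda LR^2}{2T}.
$$

**Discussion.** This is the standard guarantee for mini-batch SGD with batch size $s$. The proof treats (2) as preconditioned SGD on $\sum_i\pi_if(v^i)$. Minimizing this function requires each replica to be good, but does not require the replicas to agree.

### 3.2 The Effective Batch Size is Tight

**Theorem 3.** *Fix a reversible rule and $L,R,\sigma$. For all sufficiently large $T$ and every $\alpha>0$, there are a one-dimensional quadratic objective and an admissible gradient oracle for which*

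$$
\operatorname{Err}_T\ge\frac{\sigma R}{12\sqrt{sT}} .
$$

Thus $s$ is the asymptotic worst-case speedup of the rule, up to a universal constant.

## 4 Failure Models and their Effective Batch Sizes

### 4.1 Independent Omissions

Let $\ell_{ij}=1$ if node $i$ misses the message of node $j$, and $\ell_{ij}=0$ otherwise. For $\beta\in[0,1]$, the *$\beta$-substitution rule* replaces each missing gradient by $\beta$ times the node's own:

$$
W_{ij}=\frac{1-\ell_{ij}}p\quad(j\ne i),\qquad
W_{ii}=\frac{1+\beta\sum_{j\ne i}\ell_{ij}}p .
$$

The cases $\beta=0$ and $\beta=1$ are the two omission-handling rules of [14], applied to messages that never arrive.

**Theorem 4.** *The $\beta$-substitution rule is reversible with uniform weights. It satisfies $\Lambda\le10$ and*

$$
\frac1s=\Theta\Big(q\beta+\frac1{1+p\beta}\Big),
$$

*with universal constants. In particular, $\beta=\min\{1,1/\sqrt{pq}\}$ gives $s=\Theta(\min\{p,\sqrt{p/q}\})$.*

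The two terms reflect a trade-off. Losses give each replica an error of its own, and only extra weight on the node's own gradient removes it. That gradient is noisy, so too much weight also hurts.

None of these rules is elastically consistent. Suppose the noise has variance $\sigma^2$ along a direction in which $f$ is constant. In that direction, the difference of two replicas is a random walk with variance at least $\alpha^2\sigma^2qt/(2p)$ at time $t$ (Appendix B.1). Hence $B^2$ would have to grow linearly with $t$.

Convergence does not depend on convexity, although we claim no speedup without it.

**Theorem 5.** *Let $f$ be $L$-smooth and bounded below, and put $\lambda=q(1+\beta(p-1))/p$. For $\alpha\le1/(5L)$, the $\beta$-substitution rule satisfies*

$$
\frac1{pT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(v_t^i)\|^2
\le\frac{2(f(0)-f^*)}{\lambda\alpha T}+L\alpha\sigma^2\Big(\lambda+\frac2{p\lambda}\Big).
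$$

*For $\alpha$ of order $1/\sqrt T$, the right side is $O(1/\sqrt T)$.*

### 4.2 Dead Links

We use the following form of the Lovász number [12, Theorem 5]:

$$
\vartheta(H)=\max\{\lambda_{\max}(K):\ K\succeq0,\ K_{ii}=1,\ K_{ij}=0\text{ for every edge }ij\text{ of }H\}.\tag{3}
$$

Take an optimal $K$ and a unit top eigenvector $b$. Leave the nodes with $b_i=0$ idle, and define the *theta rule* on the others by

$$
W_{ij}=\frac{K_{ij}\,b_j}{\vartheta(H)\,b_i},\qquad \pi_i=b_i^2 .
$$

**Theorem 6.** *For every graph $H$ of dead links, the theta rule is reversible with $s=\vartheta(H)$ and $\Lambda=1$. With the learning rate of Theorem 2, it satisfies*

$$
\operatorname{Err}_T\le\frac{\sigma R}{\sqrt{\vartheta(H)\,T}}+\frac{LR^2}{2T}.
$$

*Every reversible rule on this network, randomized or not, has $s\le\vartheta(H)$.*

A group of nodes can run (1) among themselves exactly when it is an independent set of $H$. On a ring of five nodes, such a group has at most two members, while the theta rule has $s=\sqrt5$. For almost every graph, the largest such group has $O(\log p)$ members, while $\vartheta(H)=\Theta(\sqrt p)$ [8].

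### 4.3 Summary of Bounds

| Failure model | Method | Speedup | Theorem |
|---|---|---|---|
| Independent omissions | Ignore missing gradients | $\Theta(1)$ | 4 |
| Independent omissions | Full substitution | $\Theta(\min\{p,1/q\})$ | 4 |
| Independent omissions | Damped substitution | $\Theta(\min\{p,\sqrt{p/q}\})$ | 4 |
| Independent omissions | Any gradient-only protocol | $O(\min\{p,\sqrt{p/q}\}\log^4p)$ | 8 |
| Dead links, any $H$ | Best reversible rule | $\Theta(\vartheta(H))$ | 6 |
| Dead links, almost every $H$ | Any gradient-only protocol | $O(\vartheta(H)\log^{4.5}p)$ | 8 |

*Table 1: Asymptotic worst-case speedups for smooth convex objectives.*

**Implications.** Substitution improves the constant $B$ in [14]. Under persistent loss, it decides whether the rule has any speedup. It keeps the speedup linear as long as $pq=O(1)$, that is, as long as a node misses a constant number of messages per round on average.

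## 5 The Square-Root Barrier

Mixing rules have no memory and use a constant learning rate. We now remove these restrictions.

**Definition 7 (Gradient-Only Protocol).** In a *gradient-only protocol*, $v_t^i$ is any point in the linear span of the gradients that node $i$ received before round $t$. The choice may depend on $f$, on all earlier gradients and losses in the network, and on independent randomness. The output $\hat x$ is any point in the span of all $pT$ gradients.

This class includes momentum, acceleration, weight decay, norm clipping and adaptive scalar learning rates. It allows nodes to form groups that use only the messages they all received. It also allows any final averaging or extrapolation of the replicas.

**Theorem 8.** *Let $k=\lfloor\log_2p\rfloor+2$. Consider either of the following settings.*

*(a) Independent omissions of rate $q$, with $\bar s=\min\{p,\sqrt{2p/q}\}$.*

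*(b) Dead links given by any graph outside an exceptional set, which contains an $o(1)$ fraction of the graphs on $p$ nodes. Here $\bar s=c_0\sqrt{p\log p}$ for a universal constant $c_0\ge1$.*

*Suppose that $T\ge\max\{20kp^4,\ 2^{14}k^6\bar s\,\sigma^2/(LR)^2\}$. There is a convex $L$-smooth function in dimension $O(pT\log p)$, with a minimizer of norm at most $R$ and additive Gaussian gradient noise of variance $\sigma^2$, on which every gradient-only protocol satisfies*

$$
f(\hat x)-f^*\ge\frac{\sigma R}{64k^2\sqrt{\bar sT}}
$$

*with probability at least $0.9$.*

**Discussion.** Theorems 2 and 4 match part (a), and Theorem 6 matches part (b), up to logarithmic factors in $p$.

The proof estimates one nuclear norm in two ways. Write the points of the nodes that have made progress as combinations of all the messages, and collect the coefficients in a matrix $C$. Progress requires a large total coefficient, and the losses force zeros at different positions in different columns. Together these make $\|C\|_*$ large.

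The same coefficients multiply the gradient noise. The objective penalizes this noise with slopes on $k$ scales. A gentle slope gives the nodes enough signal to cancel noise in only a few directions, and a steep slope tolerates little uncancelled noise. Together these make $\|C\|_*$ small.

The two estimates are compatible only if few nodes make progress. The objective has $k$ stages, and the number of such nodes falls by a factor of three at each stage, until none is left.

## 6 Related Work and Discussion

The replicated model and the substitution rule come from Nadiradze et al. [14]. Their necessity result for elastic consistency concerns an adversarial oracle that perturbs the views. Our results show that the condition is not needed for the views that the two failure models above produce.

Yu et al. [21] analyze parameter averaging under independent packet loss, and observe experimentally that gradient averaging tolerates loss poorly. Theorems 3 and 4 give a worst-case explanation. Linear speedup is known for methods that exchange parameters or running sums [9, 10, 17]. Theorem 8 therefore shows that the content of the messages changes the achievable speedup polynomially, on the same network and at the same message size.

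Analyses of arbitrary delays [11, 13] keep a central copy of the parameter. Lower bounds in the graph oracle model [20] and under limited bandwidth [18] allow information to be forwarded. They address different obstacles from the one studied here.

Sharing gradients through a positive semidefinite matrix is an established idea in multitask and personalized learning [3, 7]. The potential in Theorem 2 is of the kind used there. Independence and clique-cover numbers appear in regret bounds for agents that share feedback with their neighbors [4]. We are not aware of earlier work that obtains the Lovász number or the square-root law as a speedup of SGD.

Our hard function combines Nemirovski's chain of affine pieces [15] with penalty terms inspired by the wall function of Bubeck et al. [2]. The span restriction follows Nesterov [16]. Ahn et al. [1] use noise in auxiliary coordinates to show that accurate span methods cannot be highly reproducible. In our setting the nodes can cooperate to cancel that noise, and the nuclear-norm argument limits how well they can do so.

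Several questions remain open. The logarithmic factors in Theorem 8 may be removable. For an arbitrary graph, we prove that $\vartheta(H)$ is optimal only among reversible rules. Definition 7 does not cover coordinate-wise preconditioners such as Adam. We also do not determine the optimal speedup for non-convex objectives, or for losses that change adversarially over time.

## A Detailed Convergence Proofs

### A.1 Proof of Theorem 2

Let $X_t$, $G_t$ and $\nabla_t$ be the matrices with rows $v_t^i-x^*$, $g_t^i$ and $\nabla f(v_t^i)$. Then $X_{t+1}=X_t-\alpha W_tG_t$. By Definition 1, the columns of $X_t$ lie in the range of $Y$, so $X_t^\top Y^+Y=X_t^\top$.

Put $\Phi_t=\mathbb E\operatorname{tr}(X_t^\top Y^+X_t)$, so that $\Phi_0\le\gamma R^2$. Expanding the square, and using that $W_t$ is independent of $(X_t,G_t)$, gives

$$
\Phi_{t+1}=\Phi_t-2\alpha\sum_i\pi_i\,\mathbb E\langle\nabla f(v_t^i),v_t^i-x^*\rangle+\alpha^2\,\mathbb E\operatorname{tr}(G_t^\top QG_t).\tag{4}
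$$

The noise vectors of different nodes are conditionally independent and centered. Therefore

$$
\mathbb E\operatorname{tr}(G_t^\top QG_t)=\mathbb E\operatorname{tr}(\nabla_t^\top Q\nabla_t)+\sum_iQ_{ii}\,\mathbb E\|g_t^i-\nabla f(v_t^i)\|^2.\tag{5}
$$

By the definitions of $\Lambda$ and $s$, this is at most $(\Lambda/\gamma)\sum_i\pi_i\mathbb E\|\nabla f(v_t^i)\|^2+\sigma^2/(\gamma s)$.

A smooth convex function satisfies [16, Theorem 2.1.5]

$$
\langle\nabla f(v),v-x^*\rangle\ge f(v)-f^*+\frac{\|\nabla f(v)\|^2}{2L}.
$$

Since $\alpha\le\gamma/(\Lambda L)$, the squared gradient norms then have a nonpositive total coefficient in (4). Summing over $t$ yields

$$
\operatorname{Err}_T\le\frac{\gamma R^2}{2\alpha T}+\frac{\alpha\sigma^2}{2\gamma s}.
$$

Substituting the value of $\alpha$ proves the theorem. ∎

### A.2 Proof of Theorem 3

Let $A=\Pi^{1/2}Y\Pi^{1/2}$, and let $\lambda_-$ and $\lambda_+$ be its smallest and largest nonzero eigenvalues. If $y=Yw$, then $\Pi^{1/2}y=A\Pi^{-1/2}w$. Hence

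$$
y^\top Y^+y=(\Pi^{1/2}y)^\top A^+(\Pi^{1/2}y)\le y^\top\Pi y/\lambda_-.\tag{6}
$$

In particular, $b=\Pi^{1/2}\mathbf 1$ lies in the range of $A$ and satisfies $b^\top A^+b=\gamma$.

Put $\alpha_0=\gamma R\sqrt s/(\sigma\sqrt T)$. Take $T\ge3$ large enough that $3/(L\lambda_-T)\le\alpha_0\le1/(L\lambda_+)$.

*Case $\alpha\le\alpha_0$.* Use $f(x)=\frac L2(x-R)^2$ with exact gradients. Then $\Pi^{1/2}\mathbb EX_t=-R(I-\alpha LA)^tb$. By Jensen's inequality and monotonicity in $\alpha$,

$$
\operatorname{Err}_T\ge\frac{LR^2}{2T}\sum_{t<T}\|(I-\alpha_0LA)^tb\|^2 .
$$

For $3/T\le u\le1$, we have $\sum_{t<T}(1-u)^{2t}\ge(1-e^{-6})/(2u)$. Applying this to each nonzero eigenvalue of $\alpha_0LA$ gives

$$
\operatorname{Err}_T\ge\frac{\gamma R^2}{5\alpha_0T}=\frac{\sigma R}{5\sqrt{sT}} .
$$

*Case $\alpha>\alpha_0$.* Use $f(x)=\frac L2x^2$ with independent additive noise $\pm\sigma$. Put $e_t=\sum_i\pi_i\mathbb E(v_t^i)^2$ and $\Sigma=\sum_{t<T}e_t$. Here $\Phi_0=0$, and (4) and (5) give

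$$
\Phi_{t+1}\ge\Phi_t-2\alpha Le_t+\frac{\alpha^2\sigma^2}{\gamma s}.
$$

Some integer $t'\in[T/2,T-1]$ has $e_{t'}\le3\Sigma/T$. By (6), $\Phi_{t'}\le3\Sigma/(\lambda_-T)\le\alpha L\Sigma$. Summing over $t<t'$ therefore gives $3\alpha L\Sigma\ge T\alpha^2\sigma^2/(2\gamma s)$. It follows that

$$
\operatorname{Err}_T=\frac{L\Sigma}{2T}\ge\frac{\alpha_0\sigma^2}{12\gamma s}=\frac{\sigma R}{12\sqrt{sT}}.\qquad∎
$$

## B Effective Batch Size Bounds

### B.1 Proof of Theorem 4

With $\lambda=q(1+\beta(p-1))/p$, we have

$$
A:=\mathbb EW=\frac{1-q}p\mathbf 1\mathbf 1^\top+\lambda I .
$$

This matrix has eigenvalue $\rho=1-q+\lambda\in[1/2,1]$ on $\mathbf 1$, and eigenvalue $\lambda\ge q/p$ on the orthogonal complement. So the rule is reversible with $\pi_i=1/p$, $Y=pA$ and $\gamma=1/\rho$.

The rows of $\Delta=W-A$ are independent and centered. Thus $\mathbb EWW^\top=A^2+\omega I$, where

$$
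\omega=\frac{(p-1)q(1-q)(1+\beta^2)}{p^2}\in\Big[\frac q{4p},\frac{2q}p\Big].
$$

In particular, the expected squared distance between two rows of $W$ is at least $2\omega\ge q/(2p)$. This gives the drift claimed in Section 4.1. Next,

$$
\frac1s=\frac{\operatorname{tr}A+\omega\operatorname{tr}A^{-1}}{\rho p}
=\frac1{\rho p}\Big(\rho+\frac\omega\rho+(p-1)\Big(\lambda+\frac\omega\lambda\Big)\Big).
$$

Since $\lambda=\Theta(q(1+p\beta)/p)$, this is $\Theta(1/p+q\beta+1/(1+p\beta))$. The last term dominates the first, up to a constant.

It remains to bound $\Lambda$. For $x\in\mathbb R^p$,

$$
\mathbb E\|\Delta x\|^2=\frac{q(1-q)}{p^2}\sum_{i}\sum_{j\ne i}(\beta x_i-x_j)^2\le\frac{4q}p\|x\|^2\le4\lambda\|x\|^2.\tag{7}
$$

As $A^{-1}\preceq I/\lambda$, we get $pQ=A+\mathbb E[\Delta^\top A^{-1}\Delta]\preceq5I$. Hence $\Lambda\le5/\rho\le10$. ∎

### B.2 Proof of Theorem 5

We have $\lambda I\preceq A\preceq I$, so (7) gives $\mathbb EW^\top W\preceq5A$. Also,

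$$
\operatorname{tr}\mathbb EW^\top W=\rho^2+(p-1)\lambda^2+p\omega\le2+p\lambda^2.
$$

Put $F_t=\frac1p\sum_i\mathbb Ef(v_t^i)$. Applying the descent lemma to each replica gives

$$
F_{t+1}\le F_t-\frac\alpha p\Big(1-\frac{5L\alpha}2\Big)\mathbb E\operatorname{tr}(\nabla_t^\top A\nabla_t)+\frac{L\alpha^2\sigma^2}2\Big(\lambda^2+\frac2p\Big).
$$

Use $\alpha\le1/(5L)$ and $A\succeq\lambda I$, sum over $t$, and divide by $\alpha\lambda T/2$. ∎

### B.3 Proof of Theorem 6

Write $\vartheta=\vartheta(H)$. Restrict $K$ to the support of $b$; its top eigenvalue is still $\vartheta$, with eigenvector $b$. Put $D=\operatorname{diag}(b)$ and $Y=D^{-1}KD^{-1}/\vartheta$.

Then $W=Y\Pi$ vanishes on the edges of $H$, and $Y\pi=D^{-1}Kb/\vartheta=\mathbf 1$. So the rule is reversible, with

$$
\gamma=\pi^\top Y\pi=1,\qquad Q=\Pi Y\Pi=DKD/\vartheta.
$$

Thus $\operatorname{tr}Q=1/\vartheta$ and $\Lambda=\lambda_{\max}(K)/\vartheta=1$. Theorem 2 gives the error bound.

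Conversely, take any reversible rule. Its matrix $Y$ vanishes on the edges of $H$. Since $\mathbf 1$ is in the range of $Y$, the Cauchy–Schwarz inequality gives $\gamma Y\succeq\mathbf 1\mathbf 1^\top$. In particular, $Y_{ii}>0$.

Let $w_i=Y_{ii}^{-1/2}$ and $K_{ij}=w_iY_{ij}w_j$. Then $K\succeq ww^\top/\gamma$, and $K$, extended by the identity on idle nodes, is feasible in (3). Therefore $\sum_i1/Y_{ii}\le\gamma\vartheta$. By Jensen's inequality and Cauchy–Schwarz,

$$
\operatorname{tr}Q\ge\operatorname{tr}(\Pi Y\Pi)=\sum_i\pi_i^2Y_{ii}\ge\Big(\sum_i\frac1{Y_{ii}}\Big)^{-1}\ge\frac1{\gamma\vartheta}.
$$

Hence $s\le\vartheta$. ∎

## C Complete Proof of the Square-Root Barrier

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

### C.1 The objective

Let $n=pT$ be the number of gradients computed. Set

$$
m=\frac{\sigma}{16k^{3/2}\sqrt{\bar sT}},\qquad
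\delta=\frac{mR}{2k^{3/2}},\qquad
\tau=\frac\sigma{\sqrt k},\qquad
M_l=\frac{2^{l/2}\tau}{4\sqrt n}\quad(0\le l<k).
$$

Write a point as $x=(a,z_0,\dots,z_{k-1})$, with $a\in\mathbb R^k$ and $z_l\in\mathbb R^{16n}$. Define

$$
h(x)=\max\Big\{0,\ \max_{1\le j\le k}\big[(2k-j)\delta-ma_j\big],\ \max_{0\le l<k}M_l\|z_l\|\Big\},
$$

$$
f(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}.
$$

The oracle returns $\nabla f(x)$ plus independent noise $\mathcal N(0,\tau^2I/(16n))$ in each block $z_l$. It adds no noise to $a$. The total variance is $k\tau^2=\sigma^2$.

Since $2^{k-1}\le2p$, the function $h$ is $M$-Lipschitz with $M=\sigma/\sqrt T$. The second condition on $T$ in Theorem 8 says exactly that

$$
M^2/L\le\delta/4.\tag{8}
$$

We use the standard properties of the Moreau envelope. The function $f$ is convex and $L$-smooth, and $h-M^2/(2L)\le f\le h$. If $y$ attains the minimum defining $f(x)$, then $\nabla f(x)=L(x-y)\in\partial h(y)$.

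Call a point *$j$-good* if $a_j\ne0$ and $M_l\|z_l\|\le8km|a_j|$ for every $l$. Multiplying a point by a nonzero scalar preserves this property.

**Lemma 9.**

1. *$f^*=0$, and $f$ has a minimizer of norm at most $R$.*
2. *If $a_k=0$, then $f(x)\ge k\delta/2$.*
3. *Everywhere, $|\partial_{a_j}f|\le m$ and $\|\nabla_{z_l}f\|\le M_l$.*
4. *If $j\ge2$ and $\partial_{a_j}f(x)\ne0$, then $x$ is $(j-1)$-good or $j$-good.*

*Proof.* We have $f\ge0$, and $h$ vanishes at the point with $a_j=(2k-j)\delta/m$ and all $z_l=0$. This point has norm at most $2k^{3/2}\delta/m=R$, which proves part 1.

If $a_k=0$, then $f(x)\ge k\delta-\delta/8$ by (8), which proves part 2. Part 3 holds because $\nabla f(x)$ is a convex combination of subgradients of the pieces of $h$ that are active at $y$.

In part 4, the $j$-th affine piece must be active at $y$. Put $u=m\max\{|a_{j-1}|,|a_j|\}$, viewed as a function of the point. Comparing piece $j$ with piece $j-1$ gives $m(a_{j-1}(y)-a_j(y))\ge\delta$, so $u(y)\ge\delta/2$. Comparing it with the norm terms gives

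$$
M_l\|z_l(y)\|\le(2k-2)\delta+u(y).
$$

Since $\|x-y\|\le M/L$, passing from $y$ to $x$ changes each of $u$ and $M_l\|z_l\|$ by at most $\delta/4$. Thus $u(x)\ge\delta/4$, and

$$
M_l\|z_l(x)\|\le(2k-\tfrac32)\delta+u(x)\le8k\,u(x).\qquad∎
$$

### C.2 Small noise forces a small nuclear norm

Index the $n$ broadcast gradients by $\mu$. Let $Z_l\in\mathbb R^{16n\times n}$ have their $z_l$-blocks as its columns. Write $Z_l=\Xi_l+D_l$, where $\Xi_l$ contains the noise and $D_l$ the true gradients.

An $N\times n$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt n-t$, except with probability $e^{-t^2/2}$ [5, Theorem II.13]. Take $N=16n$ and $t=\sqrt n$. Except with probability $ke^{-n/2}\le0.05$,

$$
\|\Xi_lc\|\ge\frac\tau2\|c\|\qquad\text{for all }c\in\mathbb R^n\text{ and all }l.\tag{9}
$$

**Lemma 10.** *Assume (9). Let $C\in\mathbb R^{n\times r}$ with $r\le p$, and suppose that every column $c$ of $C$ satisfies $M_l\|Z_lc\|\le8k$ for all $l$. Then*

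$$
\|C\|_*\le\frac{128k^3\sqrt{rn}}{\sigma^2}.
$$

*Proof.* By Lemma 9, $\|D_l\|_F^2\le nM_l^2=2^l\tau^2/16$. So fewer than $2^l$ singular values of $D_l$ exceed $\tau/4$. Together with (9), this shows that $\|Z_lc\|\ge\tau\|c\|/4$ on a subspace of codimension less than $2^l$. By the min-max principle, fewer than $2^l$ singular values of $Z_l$ are below $\tau/4$.

Let $P_l$ project onto the right singular vectors of $Z_l$ whose singular values are at least $\tau/4$. Then

$$
\|P_lC\|_F\le\frac4\tau\|Z_lC\|_F\le\frac{32k\sqrt r}{\tau M_l}=2^{-l/2}\eta,
\qquad\text{where }\ \eta=\frac{128k^2\sqrt{rn}}{\sigma^2}.
$$

The matrix $C-P_lC$ has rank less than $2^l$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $C$, padded with zeros. The Eckart–Young theorem gives $\sum_{i\ge2^l}\varsigma_i^2\le2^{-l}\eta^2$. By Cauchy–Schwarz,

$$
\sum_{2^l\le i<2^{l+1}}\varsigma_i\le\eta .
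$$

Since $r<2^k$, summing over $0\le l<k$ proves the lemma. ∎

### C.3 Losses force a large nuclear norm

Let $I_0$ be the set of all nodes. For $1\le j\le k$, let $I_j$ be the set of nodes for which the span of all gradients received during the execution contains a $j$-good point. Put $U_j=I_{j-1}\cup I_j$.

Let $w_j(\mu)\in[-1,1]$ be the $a_j$-coordinate of gradient $\mu$, divided by $m$. Each query lies in the span of the gradients its node has received. So by Lemma 9,

$$
w_j(\mu)\ne0\quad\Longrightarrow\quad\text{the sender of }\mu\text{ belongs to }U_j.\tag{10}
$$

For $j=1$ this is trivial. In particular, $\sum_\mu w_j(\mu)^2\le T|U_j|$.

**Lemma 11.** *With probability at least $0.95$, the following holds for every $j\ge1$ with $I_j\ne\emptyset$. There is a matrix $\Gamma_j\in\mathbb R^{I_j\times n}$ such that $\Gamma_j(i,\mu)=w_j(\mu)$ whenever node $i$ received $\mu$, and*

$$
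\|\Gamma_j\|^2\le\bar s^2\,T|U_j|/p .
$$

*Proof.* **Setting (a).** If $\bar s=p$, take every row equal to $w_j$. The squared norm is then at most $pT|U_j|$, as required.

Otherwise $\bar s^2=2p/q$ and $q>2/p$. Define $\xi_\mu\in\mathbb R^p$ by $\xi_\mu(i)=1$ if node $i$ received $\mu$, and $\xi_\mu(i)=1-1/q$ if it did not. The sender's entry is $1$. The other entries are independent and centered, with second moments at most $1/q$ and fourth moments at most $1/q^3$. Therefore

$$
\mathbb E\,\xi_\mu\xi_\mu^\top\preceq I/q,\qquad \mathbb E\|\xi_\mu\|^4\le p^2/q^3 .
$$

Order the gradients by round, and within a round by sender. The number $w_j(\mu)$ is determined before the losses of its round are drawn. Hence

$$
E_j=\sum_\mu w_j(\mu)^2\big(\xi_\mu\xi_\mu^\top-\mathbb E\,\xi_\mu\xi_\mu^\top\big)
$$

is a sum of martingale differences, and $\mathbb E\|E_j\|_F^2\le np^2/q^3$. By Markov's inequality, $\|E_j\|\le T/q$ for all $j$, except with probability $kp^3/(qT)\le0.05$.

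Let $\Gamma_j$ have columns $w_j(\mu)\xi_\mu$, restricted to the rows in $I_j$. On the event just described,

$$
\|\Gamma_j\|^2\le\frac1q\sum_\mu w_j(\mu)^2+\frac Tq\le\frac{2T|U_j|}q=\frac{\bar s^2T|U_j|}p .
$$

**Setting (b).** Put $S_{ii'}=-1$ on the edges of $H$ and $S_{ii'}=1$ elsewhere, including the diagonal. Call $H$ exceptional unless all principal submatrices satisfy

$$
\|S_{U,U}\|\le c_0\sqrt{|U|\log p}.\tag{11}
$$

We first check that exceptional graphs are rare. Let $H$ be uniformly random, and fix a set $U$ of size $u$ and a unit vector $x\in\mathbb R^U$. Hoeffding's inequality gives

$$
\Pr\big(|x^\top S_{U,U}x-1|>t\big)\le2e^{-t^2/4}.
$$

The unit sphere has a $1/4$-net of at most $9^u$ points, and $\|S_{U,U}\|$ is at most twice the maximum of $|x^\top S_{U,U}x|$ over the net. Take $t=6\sqrt{u\log p}$. A union bound over the nets and the sets shows that (11) holds with a universal $c_0$, except with probability at most $2\sum_{u\ge1}(9p^{-8})^u=o(1)$.

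Now fix a graph that satisfies (11). For a gradient $\mu$ with sender $i'$, set $\Gamma_j(i,\mu)=S_{ii'}w_j(\mu)$. By (10), the nonzero columns from one round form a submatrix of $S_{U_j,U_j}$ multiplied by a diagonal contraction. Summing over the rounds gives

$$
\|\Gamma_j\|^2\le Tc_0^2|U_j|\log p=\bar s^2T|U_j|/p.\qquad∎
$$

### C.4 Proof of Theorem 8

Both (9) and the conclusion of Lemma 11 hold with probability at least $0.9$. Assume that they do, and fix $j\ge1$ with $r=|I_j|\ge1$.

For each $i\in I_j$, choose a $j$-good point in the span of the gradients that $i$ received. Scale it so that $ma_j=1$. Let $c_i\in\mathbb R^n$ be its coefficient vector, which is zero on the gradients that $i$ missed. Let $C$ be the matrix with columns $c_i$.

Goodness says that $M_l\|Z_lc_i\|\le8k$ for all $l$, so Lemma 10 applies to $C$. Moreover, row $i$ of $\Gamma_j$ agrees with $w_j$ on the support of $c_i$. Hence

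$$
\sum_\mu\Gamma_j(i,\mu)c_i(\mu)=\sum_\mu w_j(\mu)c_i(\mu)=\frac{a_j}m=\frac1{m^2}.
$$

Sum over $i$, and apply Lemmas 10 and 11:

$$
\frac r{m^2}=\operatorname{tr}(\Gamma_jC)\le\|\Gamma_j\|\,\|C\|_*\le\frac{128k^3\bar sT}{\sigma^2}\sqrt{r|U_j|}=\frac{\sqrt{r|U_j|}}{2m^2}.
$$

Thus $4|I_j|\le|U_j|\le|I_{j-1}|+|I_j|$, which gives

$$
|I_j|\le|I_{j-1}|/3 .
$$

This inequality also holds when $I_j$ is empty. Since $3^{k-1}>p$, both $I_{k-1}$ and $I_k$ are empty.

By (10), every gradient of the execution has a zero $a_k$-coordinate, and therefore so does $\hat x$. Lemma 9 now gives

$$
f(\hat x)-f^*\ge\frac{k\delta}2=\frac{\sigma R}{64k^2\sqrt{\bar sT}}.\qquad∎
$$
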